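\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bn}{\mathbf n}
\newcommand{\by}{\mathbf y}
\newcommand{\hy}{\widehat{\mathbf y}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\sC}{\mathsf C}
\newcommand{\sw}{\mathsf w}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Gain and overshoot under dynamic slip]{Optimal gain and overshoot of linear feedback for Navier--Stokes flows under dynamic slip boundary conditions}
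\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of a large decay rate $\mu$ is determined for Navier--Stokes flows with dynamic slip and constant wall friction, controlled by interior forces through a linear time-independent feedback. Tracking a trajectory bounded in $W^{1,2}$ without overshoot, from interior measurements, takes asymptotically $\sw_d\mu^{d-1}$ actuators and gain $\beta^2\mu^2/\nu$. Here $d\in\{2,3\}$, $\beta$ is the wall inertia, $\nu$ is the viscosity, and $\sw_d$ is explicit. For local stabilization of a three-dimensional fluid at rest, with the wall velocity also measured, the least overshoot at gain $\mu^p$ has four regimes. It equals $1$ for $p>3/2$, is of order $\mu^{3/2-p}$ for $4/3<p\le3/2$, and is $\exp(\mu^{2-3p/2+o(1)})$ for $5/4<p\le4/3$. For $p<5/4$ the rate cannot be reached with any number of actuators and any overshoot.
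\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected domain of class $C^\infty$ with outward unit normal $\bn$. For constants $\nu,\alpha,\beta>0$ we study
\begin{subequations}\label{nse}
\begin{align}
&\partial_t\by-\nu\Delta\by+(\by\cdot\nabla)\by+\nabla\mathfrak p=\mathbf f+u,&&\diver\by=0&&\text{in }\Omega,\\
&\beta\partial_t\by+\alpha\by+\nu\mathfrak L\by=\mathbf g,&&\by\cdot\bn=0&&\text{on }\partial\Omega.
\end{align}
\end{subequations}
Here $\mathfrak Lw=[(\nabla w+\iota\nabla w^\top)\bn]_{\mathbf T}$, where the subscript denotes the tangential part. The values $\iota=1,-1,0$ give the Navier, vorticity-type, and Neumann conditions. The wall velocity has its own inertia $\beta$, and the control $u$ reaches it only through the viscous stress.

\subsection{Stabilizability at a prescribed rate}
Let $H$ be the space of divergence-free $L^2$ fields tangent to $\partial\Omega$, let $\Pi$ be the Helmholtz projection onto $H$, and put $V=H\cap W^{1,2}(\Omega,\R^d)$. The state space is
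\[
\bH=H\times L^2(\partial\Omega,\mathbf T\partial\Omega),\qquad |(y,\varphi)|^2=|y|^2+\beta|\varphi|_\partial^2,
\]
where $|y|$ and $|\varphi|_\partial$ are the $L^2$ norms. Fix a target $\hy\in L^\infty(\R_+,V)$ solving \eqref{nse} with $u=0$. Let $Y=(y,\varphi)$ consist of the interior and wall parts of $\by-\hy$.

A \emph{feedback} is an operator $K\in\cL(\bH,H)$, applied as $\Pi u=-KY$. Its \emph{gain} is $\|K\|$, and it needs $\rank K$ actuators. It is \emph{wall-blind} if $KY$ depends only on $y$. The goal is
\begin{equation}\label{goal}
|Y(t)|\le C\e^{-\mu t}|Y(0)|,\qquad t\ge0,
\end{equation}
with \emph{rate} $\mu$ and \emph{overshoot} $C\ge1$. We say that \eqref{goal} holds \emph{globally} if it holds for all weak solutions, as defined in Section~\ref{S:weak}. It holds \emph{locally} if it holds for those starting in some neighborhood of $0$ in $\bH$.

\subsection{On the literature}
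Priyasad and Rodrigues \cite[Thm.~6.1]{PR} obtain \eqref{goal} globally with $C=1$ and $2\mu=\alpha/\beta$. They use the wall-blind feedback
\begin{equation}\label{proj}
KY=\lambda P_{\Pi\cU}\,y,
\end{equation}
where $P_{\Pi\cU}$ is the orthogonal projection onto $\Pi\cU$, the space $\cU$ is spanned by sufficiently many indicator-type actuators, and $\lambda$ is sufficiently large. They contrast this rate with the arbitrary rates available for static conditions \cite{RS}. We ask what larger rates cost when $\beta>0$, and how much is saved by giving up $C=1$.

For planar no-slip flows with localized controls, local stabilization with overshoot $\e^{c\sqrt\mu}$ is proved in \cite{X,XXZ}. In finite dimensions, the overshoot caused by fast decay is the peaking effect of Izmailov and of Sussmann and Kokotovi\'c; see \cite{SK,Pol}, and \cite{QW} for the optimal overshoot without a constraint on the gain. The growth of the Stokes eigenvalues under dynamic slip enters the attractor estimates in \cite{PP,PZ}, and a scalar analogue is studied in \cite{vBF}. We know of no earlier lower bound on the gain for \eqref{nse}.

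\subsection{Contents}
Section~\ref{S:main} states the results. Section~\ref{S:setting} describes the wall modes, and Section~\ref{S:weak} reduces \eqref{goal} to linear questions. Section~\ref{S:mono} treats $C=1$. The lower bounds on the overshoot are proved in Section~\ref{S:lower}, and matching feedbacks are built in Section~\ref{S:upper}.

\section{Limits of interior feedback under dynamic boundary conditions}\label{S:main}

\subsection{Contributions and approach}
For $\beta=0$ and $\hy=0$, damping the Stokes modes below $\mu$ with gain $\mu$ gives \eqref{goal} with $C=1$. For $\beta>0$ there are, in addition, about $\mu^{d-1}$ slow modes concentrated at the wall. An interior force acts on them with efficiency only $\mu^{-1/2}$.

A feedback can make up for this loss by using interior modes as amplifiers, at the price of an overshoot. In three dimensions, gain $\lambda$ commands about $\lambda^{3/2}$ interior modes. When $\lambda\ll\mu^{4/3}$ these are outnumbered by the wall modes, and the overshoot becomes exponential in the ratio $\mu^2/\lambda^{3/2}$. The last threshold, $\mu^{5/4}$, comes from the square-root decay of Green's function in a slit plane. It is matched by poles placed at transformed Chebyshev nodes.

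The tools are classical: exponential boundary layers as in Robin problems with a large parameter \cite{LP}, perturbation determinants \cite{Si} in the spirit of Bode's sensitivity integral, and modal pole placement \cite{Tr}.

\subsection{Main results}
Constants $c>0$ may change from line to line. They may depend on the data of \eqref{nse}, on $\hy$, and on fixed exponents, but never on $\mu$ or $K$. Put
\[
\sw_2=\frac{|\Omega|+2\beta|\partial\Omega|}{4\pi\nu},\qquad \sw_3=\frac{5\beta^2|\partial\Omega|}{16\pi\nu^2}.
\]

\subsubsection{Decay without overshoot}
With the right actuators, the law \eqref{proj} reaches every rate. Among wall-blind feedbacks it is asymptotically optimal in rank and in gain at once.

\begin{theorem}\label{T:mono}
Let $d\in\{2,3\}$, $\hy\in L^\infty(\R_+,V)$, and $0<\eps<1$. For all sufficiently large $\mu$ the following hold.
\begin{enumerate}
\item[(a)] There is $\cU\subset H$ with $\dim\cU\le(1+\eps)\sw_d\mu^{d-1}$ such that \eqref{proj}, with $\lambda=(1+\eps)\beta^2\mu^2/\nu$, gives \eqref{goal} globally with $C=1$.
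\item[(b)] Some finite-rank feedback with $\|K\|\le c\mu^{3/2}$, which also reads $\varphi$, gives \eqref{goal} globally with $C=1$.
\item[(c)] If $K$ gives \eqref{goal} locally with $C=1$, then $\rank K\ge(1-\eps)\sw_d\mu^{d-1}$ and $\|K\|\ge c^{-1}\mu^{3/2}$. If $K$ is also wall-blind, then $\|K\|\ge(1-\eps)\beta^2\mu^2/\nu$.
\end{enumerate}
\end{theorem}

\subsubsection{The actuators}
Indicator actuators attain the optimal orders if they are refined at the wall.

\begin{theorem}\label{T:act}
Let $d\in\{2,3\}$ and $\hy\in L^\infty(\R_+,V)$.
\begin{enumerate}
\item[(a)] For large $\mu$ there are at most $c\mu^{d-1}$ disjoint cubes $\omega_i\subset\Omega$ such that \eqref{proj}, with $\cU=\sum_i1_{\omega_i}\R^d$ and $\lambda=c\mu^2$, gives \eqref{goal} globally with $C=1$.
\item[(b)] Let $h>0$ be small. If the fields in $\cU$ vanish within distance $h$ of $\partial\Omega$, and a feedback with range in $\Pi\cU$ gives \eqref{goal} locally with $C=1$, then $\mu\le c/h$.
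\end{enumerate}
\end{theorem}

In a uniform placement such as \cite[Fig.~1]{PR}, the $m$ actuators stay at distance of order $m^{-1/d}$ from the wall. With $C=1$, such a placement therefore needs $m\ge c^{-1}\mu^d$, whatever the gain.

\subsubsection{Overshoot versus gain}
For $\hy=0$, let $\sC(\mu,\lambda)$ be the infimum of those $C$ for which some feedback with $\|K\|\le\lambda$ gives \eqref{goal} locally. We set $\inf\emptyset=\infty$. Our main result is the following.

\begin{theorem}\label{T:main}
Let $d=3$ and $\hy=0$. Fix $p>0$. For all sufficiently large $\mu$,
\begin{alignat*}{3}
&\textup{(a)}\quad&&\sC(\mu,\mu^p)=1&&\text{if }p>\tfrac32,\\
&\textup{(b)}&&c^{-1}\mu^{\frac32-p}\le\sC(\mu,\mu^p)\le c\mu^{\frac32-p}&&\text{if }\tfrac43<p\le\tfrac32,\\
&\textup{(c)}&&c^{-1}\mu^{2-\frac32p}\le\log\sC(\mu,\mu^p)\le\mu^{2-\frac32p+o(1)}\qquad&&\text{if }\tfrac54<p\le\tfrac43,\\
&\textup{(d)}&&\sC(\mu,\mu^p)=\infty&&\text{if }p<\tfrac54.
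\end{alignat*}
The upper bounds are achieved by feedbacks of finite rank.
\end{theorem}

Part (a) follows from Theorem~\ref{T:mono}(b). Parts (b)--(d) are proved in Sections~\ref{S:lower} and~\ref{S:upper}.

\section{Mathematical setting}\label{S:setting}

\subsection{The extended Stokes operator}
We identify $z\in V$ with $Z=(z,z|_{\partial\Omega})$. These pairs form a space $\bV$, densely and compactly embedded in $\bH$ \cite[Sect.~7.2]{PR}. With $\nabla_{\mathbf T}\bn$ the shape operator, define
\[
a(w,z)=\nu(\nabla w,\nabla z)+\bigl((\alpha-\iota\nu\nabla_{\mathbf T}\bn)w,z\bigr)_\partial,\qquad a(Z)=a(z)=a(z,z).
\]
For $\iota=\pm1$, integration by parts gives $a(z)=\frac\nu2|\nabla z+\iota\nabla z^\top|^2+\alpha|z|_\partial^2$. So in all three cases $a(z)\ge\alpha|z|^2_\partial$, and hence $a^{1/2}$ is equivalent to the $W^{1,2}$ norm on $V$.

Let $A$ be the positive self-adjoint operator of $a$ in $\bH$. We write $\gamma_j$ for its eigenvalues and $N(x)=\#\{j:\gamma_j<x\}$. Its eigenfunctions are smooth on $\overline\Omega$ by elliptic regularity. Finally, set
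\[
B\colon H\to\bH,\quad Bf=(f,0),\qquad A_K=A+BK.
\]
Since $B$ is an isometry, every bounded operator on $\bH$ with range in $BH$ is $BK$ for a feedback $K$ of the same norm.

\subsection{The wall modes}
Let $V_0$ consist of the fields in $V$ with zero trace. For a tangential field $\psi\in W^{1/2,2}(\partial\Omega)$, let $\cE\psi\in V$ solve the homogeneous Stokes system with trace $\psi$. Then $\cE\psi$ is $a$-orthogonal to $V_0$. Define a positive self-adjoint operator $S$ on $L^2(\partial\Omega,\mathbf T\partial\Omega)$, with form domain $W^{1/2,2}$, by
\[
\beta(S\psi,\psi')_\partial=a(\cE\psi,\cE\psi').
\]
For $\psi\in\mathrm D(S)$, the state $W_\psi=(\cE\psi,\psi)$ satisfies $AW_\psi=(0,S\psi)$. Thus
\begin{equation}\label{quasi}
(A-x)W_\psi=\bigl(-x\cE\psi,\,(S-x)\psi\bigr).
\end{equation}
Below, $s_j$ denotes the $j$th singular value.

\begin{lemma}\label{L:wall}
\begin{enumerate}
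\item[(i)] $|\cE\psi|\le c|S^{-1/2}\psi|_\partial$.
\item[(ii)] The number of eigenvalues of $S$ below $x$ is $\sw_3x^2+O(x)$ if $d=3$, and $\frac{\beta|\partial\Omega|}{2\pi\nu}x+O(1)$ if $d=2$.
\item[(iii)] $N(x)\sim\sw_dx^{d-1}$ as $x\to\infty$.
\item[(iv)] If $d=3$, then $s_j(A^{-1}B)\le cj^{-2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $f\in H$, let $v\in V_0$ solve the no-slip Stokes problem with force $f$, so that $|v|_{W^{2,2}}\le c|f|$. Green's formula gives $(f,\cE\psi)=-\nu([\partial_\bn v]_{\mathbf T},\psi)_\partial$. The trace theorem gives $|S^{1/2}[\partial_\bn v]_{\mathbf T}|_\partial\le c|f|$, and (i) follows by duality.

(ii) The Dirichlet problem for the Stokes system is elliptic in the sense of Agmon, Douglis, and Nirenberg. Its Dirichlet-to-Neumann map is therefore a classical pseudodifferential operator of order one, with principal symbol given by the half-space problem; see \cite[Ch.~20]{H3} and \cite{Liu}.

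In the half-space $x_d>0$, take data $\psi_0\e^{\mathrm i\xi\cdot x'}$. The tangential velocity has profile $\e^{-|\xi|x_d}$ if $\psi_0\perp\xi$, and $(1-|\xi|x_d)\e^{-|\xi|x_d}$ if $\psi_0\parallel\xi$. Hence $S$ has principal symbol $\frac\nu\beta(|\xi|I+|\xi|^{-1}\xi\otimes\xi)$. It therefore differs by a bounded operator from $\frac\nu\beta(4\dd\dd^*+\dd^*\dd)^{1/2}$, acting on one-forms on $\partial\Omega$.

Let $\ell_j^2$ be the nonzero Laplace--Beltrami eigenvalues of $\partial\Omega$. By the Hodge decomposition, the nonzero eigenvalues of the last operator are the numbers $2\nu\ell_j/\beta$ and, if $d=3$, also $\nu\ell_j/\beta$. By the sharp Weyl law \cite{H68}, $\#\{\ell_j<t\}$ is $|\partial\Omega|t^2/(4\pi)+O(t)$ if $d=3$, and $|\partial\Omega|t/\pi+O(1)$ if $d=2$. This proves (ii).

(iii) Write $z=v+\cE\psi$ with $v\in V_0$. Then $a(z)=a(v)+\beta|S^{1/2}\psi|_\partial^2$. Given $\eps>0$, part (i) shows that, on a subspace of finite codimension, the ratio of $|Z|$ to $(|v|^2+\beta|\psi|_\partial^2)^{1/2}$ lies in $[1-\eps,1+\eps]$. By the minimax principle, $N$ is asymptotic to the sum of the counting functions of $S$ and of the no-slip Stokes operator. The latter is asymptotic to $|\Omega|x/(4\pi\nu)$ if $d=2$, and is $O(x^{3/2})$ if $d=3$ \cite{Me}.

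(iv) We estimate the adjoint $B^*A^{-1}$ on each factor of $\bH$. First, $B^*A^{-1}B=\mathcal I\mathcal I^*$, where $\mathcal I\colon(V,a)\to H$ is the embedding, and $s_j(\mathcal I)\le cj^{-1/3}$. Second, $B^*A^{-1}(0,\psi)=\cE S^{-1}\psi$, and (i) and (ii) give $s_j(\cE S^{-1})\le cs_j(S^{-3/2})\le cj^{-3/4}$.
\end{proof}

\subsection{Interior forces that imitate wall forces}
\begin{lemma}\label{L:lift}
For large $\kappa$ there is $L_\kappa\in\cL(\bH)$, with range in $BH$, such that
\begin{equation}\label{lift}
\|L_\kappa\|\le c\kappa^{1/2},\qquad|(L_\kappa W-W,Z)|\le\kappa^{-1/2}|W|\,a(Z)^{1/2}\quad(W\in\bH,\ Z\in\bV).
\end{equation}
If $Z\in\bV$ and an orthogonal projection $P$ satisfy $a(Z)\ge\kappa|Z-PZ|^2$, then
\begin{equation}\label{coerc}
a(Z)+\kappa(L_\kappa PZ,Z)\ge\tfrac14a(Z)+\tfrac\kappa4|Z|^2.
\end{equation}
\end{lemma}

\begin{proof}
For small $\delta$ define $\mathcal R\colon H\to\bH$ by
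\[
\mathcal Rz=\Bigl(z,\ \Bigl[\frac1\delta\int_0^\delta z(\cdot-s\bn)\,\dd s\Bigr]_{\mathbf T}\Bigr).
\]
The Cauchy--Schwarz inequality along the normals gives $\|\mathcal R\|\le c\delta^{-1/2}$, and $|\mathcal Rz-Z|^2\le c_0\delta\,a(z)$ for $z\in V$. Take $\delta=(c_0\kappa)^{-1}$ and $L_\kappa=B\mathcal R^*$ to obtain \eqref{lift}. The left side of \eqref{coerc} is then at least
\[
a(Z)+\kappa|PZ|^2-\kappa^{1/2}|PZ|\,a(Z)^{1/2}\ge\tfrac12a(Z)+\tfrac\kappa2|PZ|^2,
\]
and \eqref{coerc} follows from the hypothesis on $P$.
\end{proof}

\section{Weak solutions and reduction to linear problems}\label{S:weak}
Let $b(v,w,z)=((v\cdot\nabla)w,z)$. A \emph{weak solution} is a weakly continuous function $Y\colon[0,\infty)\to\bH$ in $L^2_{\rm loc}([0,\infty),\bV)$ that satisfies
\[
\tfrac{\dd}{\dd t}(Y,Z)+a(y,z)+(KY,z)+b(\hy+y,y,z)+b(y,\hy,z)=0\qquad(Z\in\bV)
\]
and the energy inequality
\begin{equation}\label{energy}
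|Y(t)|^2+2\int_s^t\bigl(a(y)+(KY,y)+b(y,\hy,y)\bigr)\le|Y(s)|^2\qquad\text{for all }t\ge s.
\end{equation}
We require \eqref{energy} for $s=0$ and almost every $s>0$, and call these times \emph{good}. Galerkin approximation gives such a solution for every initial state, as in \cite[Sect.~4]{PR}. The estimate $|b(z,\hy,z)|\le c|z|^{1/2}a(z)^{3/4}$ gives, for each $\delta>0$,
\begin{equation}\label{target}
|b(z,\hy,z)|\le\delta a(z)+c_\delta|Z|^2.
\end{equation}

\begin{lemma}\label{L:form}
Let $0<\delta<1$. If
\begin{equation}\label{suff}
(1-\delta)a(z)+(KZ,z)\ge(\mu+c_\delta)|Z|^2\qquad(Z\in\bV),
\end{equation}
then \eqref{goal} holds globally with $C=1$. If \eqref{goal} holds locally with $C=1$, then
\begin{equation}\label{nec}
(1+\delta)a(z)+(KZ,z)\ge(\mu-c_\delta)|Z|^2\qquad(Z\in\bV).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{energy}, \eqref{target}, and Gronwall's lemma. For the second, by density and homogeneity we may take $Z$ to be a small finite combination of eigenfunctions of $A$. Let $Y$ be a weak solution with $Y(0)=Z$. Weak continuity and $|Y(t)|\le|Z|$ give $Y(t)\to Z$ in $\bH$ as $t\to0$. Moreover,
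\[
(1-\e^{-\mu t})|Z|^2\le(Z-Y(t),Z)=\int_0^t\bigl((Y,AZ)+(KY,z)-b(\hy+y,z,y-z)+b(y,\hy,z)\bigr).
\]
Since $z$ is smooth, the integrand is $a(z)+(KZ,z)+b(z,\hy,z)+o(1)$. Use \eqref{target}, divide by $t$, and let $t\to0$.
\end{proof}

\begin{lemma}\label{L:lin}
Let $\hy=0$. If \eqref{goal} holds locally, then $\|\e^{-tA_K}\|\le C\e^{-\mu t}$ for $t\ge0$. If $\|\e^{-tA_K}\|\le C\e^{-2\mu t}$ for $t\ge0$, then \eqref{goal} holds locally with overshoot $2C$.
\end{lemma}

\begin{proof}
Fix $t_0>1$. Let $Y_n$ be weak solutions with $0\ne Y_n(0)\to0$, and put $Z_n=Y_n/|Y_n(0)|$. By \eqref{energy},
\begin{equation}\label{growth}
|Z_n(t)|\le\e^{\|K\|(t-s)}|Z_n(s)|\qquad\text{for good }s\le t,
\end{equation}
and $Z_n$ is bounded in $L^2(0,t_0;\bV)$. The nonlinear term in the equation for $Z_n$ is $O(|Y_n(0)|)$ in $L^{4/3}(0,t_0;\bV')$. By the Aubin--Lions lemma, along a subsequence, $Z_n(0)\rightharpoonup Z_0$ and $Z_n(t)\to\e^{-tA_K}Z_0$ in $\bH$ for almost every $t<t_0$. Taking $Z_n(0)$ independent of $n$ proves the first claim.

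For the second, choose $t_0$ with $2C\e^{-\mu(t_0-1)}\le1$. Let $t_n\to t$ in $[0,t_0]$. Apply \eqref{growth} with $s=0$ if $t=0$, and with almost every $s<t$ otherwise. Letting $s\to t$ gives $\limsup|Z_n(t_n)|\le C\e^{-2\mu t}$. Consequently, all solutions with small enough initial state satisfy $|Y(t)|\le2C\e^{-2\mu t}|Y(0)|$ on $[0,t_0]$. At a good time $s\in(t_0-1,t_0)$ we have $|Y(s)|\le\e^{-\mu s}|Y(0)|$. Restart there and iterate.
\end{proof}

\section{Optimal monotonicity of Stokes plus feedback}\label{S:mono}
Let $\rho$ be the distance to $\partial\Omega$. Near $\partial\Omega$, let $\mathbf t$ be a constant multiple of $\nabla^\perp\rho$ if $d=2$, and of $\nabla\rho\times\nabla x_1$ if $d=3$, normalized by $|\mathbf t|_\partial=1$. Then $f(\rho)\mathbf t\in V$ for every smooth $f$ supported near $0$. Fix a smooth $\chi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

\subsection{Proof of Theorem~\ref{T:mono}}
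Let $\delta$ be small compared with $\eps$.

(a) Put $\mu'=(\mu+c_\delta)/(1-\delta)$. Extend $\bn$ to a smooth field of length at most one. The divergence theorem gives $|z|_\partial^2\le2|z||\nabla z|+c|z|^2$, so
\[
a(z)-\mu'|Z|^2\ge\nu|\nabla z|^2-2(\beta\mu'+c)|z||\nabla z|-c\mu'|z|^2\ge-\lambda'|z|^2,\qquad\lambda'=\frac{(\beta\mu')^2}{\nu}+O(\mu').
\]
Regard the left side as a closed form in $H$, rather than in $\bH$. Its operator is a Stokes operator with static slip and negative friction $\alpha-\beta\mu'$, shifted by $-\mu'$. Let $\cU$ be its negative spectral subspace.

The dimension of $\cU$ is the largest dimension of a subspace on which the form is negative definite, and this is $N(\mu')$. The spectral theorem gives $a(z)+\lambda'|P_\cU z|^2\ge\mu'|Z|^2$. This implies \eqref{suff} for every $\lambda\ge\lambda'$. Lemma~\ref{L:wall}(iii) completes the proof.

(b) Put $\kappa=8\mu$, let $P$ be the spectral projection of $A$ below $\kappa$, and set $BK=\kappa L_\kappa P$. Then $\|K\|\le c\mu^{3/2}$, and \eqref{coerc} gives \eqref{suff} with $\delta=\frac14$.

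(c) By \eqref{nec}, $K$ is injective on the spectral subspace of $A$ below $(\mu-c_\delta)/(1+\delta)$. This gives the bound on the rank. Next take $z=\chi(\rho/h_0)\e^{-\beta\mu\rho/\nu}\,\mathbf t$, with $h_0$ small and fixed. Integration in normal coordinates gives
\[
a(z)=\tfrac12\beta\mu+O(1),\qquad|z|^2=\frac{\nu}{2\beta\mu}+O(\mu^{-2}),\qquad|Z|^2=\beta+O(\mu^{-1}).
\]
So \eqref{nec} yields $(KZ,z)\ge\frac12(1-\delta)\beta\mu-O(1)$. The left side is at most $\|K\||Z||z|$ in general, and at most $\|K\||z|^2$ if $K$ is wall-blind. Both bounds on the gain follow.\qed

\subsection{Proof of Theorem~\ref{T:act}}
(a) For a small constant $\eta$, put $h_1=\eta/\mu$ and $h_2=h_1^{1/2}$. Choose a maximal $h_1$-separated set in $\partial\Omega$ and a maximal $h_2$-separated set in $\Omega$. Together they have $O(\mu^{d-1}+\mu^{d/2})=O(\mu^{d-1})$ points.

For each point $x$, with its scale $h$, choose a cube $\omega\subset\Omega$ within distance $h/2$ of $x$, whose side and distance to $\partial\Omega$ are at least $h/c$. Since $h_1\ll h_2$, the cubes are disjoint. The part of $\Omega$ within $2h$ of $x$ lies in a set $\mathcal O\subset\Omega$ that is uniformly bi-Lipschitz to a cube of side $h$. The scaled Poincar\'e and trace inequalities give
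\[
|z|^2_{L^2(\mathcal O)}+h|z|^2_{L^2(\partial\mathcal O)}\le ch^2|\nabla z|^2_{L^2(\mathcal O)}+\frac c{|\omega|}\Bigl|\int_\omega z\Bigr|^2.
\]
The sets $\mathcal O$ have bounded overlap. Summing over both families, we find, with $c$ independent of $\eta$,
\[
|Z|^2\le ch_1a(z)+ch_1^{-1}|P_\cU z|^2.
\]
For $\Phi\in\cU$ we have $(z,\Phi)=(P_{\Pi\cU}z,\Pi\Phi)$, so $|P_\cU z|\le|P_{\Pi\cU}z|$. Fixing $\eta$ small, we obtain $2\mu|Z|^2\le\frac12a(z)+c\mu^2|P_{\Pi\cU}z|^2$. This gives \eqref{suff} with $\delta=\frac12$.

(b) The field $z=\chi(\rho/h)\mathbf t$ satisfies $(KZ,z)=0$, $a(z)\le c/h$, and $|Z|^2\ge\beta$. Apply \eqref{nec}.\qed

\section{Obstructions to stabilizability}\label{S:lower}
From now on $d=3$, $\hy=0$, and $\lambda=\mu^p$. Since $\sC$ is nonincreasing in $\lambda$, we may assume $p>1$. In this section $K$ satisfies $\|K\|\le\lambda$ and gives \eqref{goal} locally. We complexify all spaces. By Lemma~\ref{L:lin},
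\begin{equation}\label{res}
\|(A_K-z)^{-1}\|\le\frac{C}{\mu-\Re z}\qquad(\Re z<\mu).
\end{equation}

\subsection{One wall mode}
By Lemma~\ref{L:wall}(ii), there is an eigenpair $S\psi=x\psi$ with $\mu/4\le x\le\mu/2$. By \eqref{quasi} and Lemma~\ref{L:wall}(i),
\[
|(A_K^*-x)W_\psi|=|(K^*-xB)\cE\psi|\le c\lambda\mu^{-1/2}|W_\psi|.
\]
Comparing with \eqref{res} gives $C\ge c^{-1}\mu^{3/2-p}$. This is the lower bound in Theorem~\ref{T:main}(b). It also gives the lower bound in (c) for $p=\frac43$.

\subsection{The perturbation determinant}
For $z\notin[0,\infty)$ put
\[
\cM(z)=(A-z)^{-1}BK,\qquad\vartheta(z)=\sup_{t\ge0}\frac t{|t-z|}.
\]
Then $\vartheta=1$ for $\Re z\le0$, and $\vartheta=|z|/|\Im z|$ otherwise. By Lemma~\ref{L:wall}(iv),
\begin{equation}\label{sing}
s_j(\cM(z))\le c\lambda\vartheta(z)j^{-2/3}.
\end{equation}
By Weyl's inequality $|m_j|^j\le s_1\cdots s_j$, the eigenvalues $m_j$ of $\cM(z)$, ordered by modulus, obey the same bound. In particular,
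\begin{equation}\label{sum}
\sum_j\min\{|m_j|,|m_j|^2\}\le c(\lambda\vartheta(z))^{3/2}.
\end{equation}

We use the following facts from \cite[Ch.~9]{Si}. The determinant $\det_2(I+\cM)=\prod_j(1+m_j)\e^{-m_j}$ is holomorphic on the Hilbert--Schmidt class. It vanishes exactly when $I+\cM$ is not invertible, and
\begin{equation}\label{prod}
{\det}_2\bigl((I+F)(I+\cM)\bigr)={\det}_2(I+F)\,{\det}_2(I+\cM)\,\e^{-\tr(F\cM)}.
\end{equation}
Put $D(z)=\det_2(I+\cM(z))$.

\begin{lemma}\label{L:det}
We have $\log|D(z)|\le c(\lambda\vartheta(z))^{3/2}$. If $z<0$ and $\|(I+\cM(z))^{-1}\|\le Q$ with $Q\ge2$, then $\log|D(z)|\ge-c\lambda^{3/2}\log Q$.
\end{lemma}

\begin{proof}
The number $\log|(1+m)\e^{-m}|$ is at most $2\min\{|m|,|m|^2\}$. It is at least $-|m|^2$ if $|m|\le\frac12$. It is at least $-c|m|\log Q$ if $|m|>\frac12$ and $|1+m|\ge1/Q$. Now use \eqref{sum}.
\end{proof}

Removing all slow eigenvalues forces the determinant to be very small.

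\begin{lemma}\label{L:key}
Let $p<\frac43$. There is $\eta>0$, independent of $K$ and $C$, such that $\log|D(-\mu)|\le-\eta\mu^2$ for $\mu\ge1/\eta$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence $\mu\to\infty$, with corresponding feedbacks, along which $\liminf\mu^{-2}\log|D(-\mu)|\ge0$. Since $A_K$ has no spectrum in $\Re z<\mu$, the functions $\mu^{-2}\log|D(\mu\zeta)|$ are harmonic in the connected set $\mathcal D=\{\Re\zeta<\frac12\}\setminus[0,\frac12)$. As $\lambda^{3/2}=o(\mu^2)$, Lemma~\ref{L:det} bounds them above by $o(1)\vartheta(\zeta)^{3/2}$. By Harnack's inequality they tend to zero locally uniformly in $\mathcal D$.

We now remove the singularities on the slit. Let $P$ be the spectral projection of $A$ below $\mu$, and put $F(z)=-\mu(A+\mu P-z)^{-1}P$. Then
\[
(I+F)(I+\cM)=I+(A+\mu P-z)^{-1}(BK-\mu P).
\]
The right side is holomorphic and invertible in the whole half-plane $\Re z<\mu$. Also, $\tr F$ is holomorphic there, and $\det(I+F)=\prod_{\gamma_j<\mu}\frac{\gamma_j-z}{\gamma_j+\mu-z}$. By \eqref{prod}, the function
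\[
h_\mu(\zeta)=\mu^{-2}\Bigl(\log|D(\mu\zeta)|+\sum_{\gamma_j<\mu}\log\Bigl|\frac{\gamma_j}\mu-\zeta\Bigr|-\Re\tr(F\cM)(\mu\zeta)\Bigr)
\]
therefore extends harmonically to $\Re\zeta<\frac12$. In this region $\|F\|\le2$ and $\rank F=N(\mu)$. So \eqref{sing} gives $|\tr(F\cM)|\le c\lambda\mu^{2/3}\vartheta=o(\mu^2)\vartheta$. With Lemma~\ref{L:wall}(iii) we conclude that
\[
h_\mu(\zeta)\to U(\zeta)\coloneqq2\sw_3\int_0^1t\log|t-\zeta|\,\dd t\qquad(\zeta\in\mathcal D),
\]
and that $h_\mu\le c|\Im\zeta|^{-3/2}$ on a small square centered at $\frac14$.

We apply Levinson's theorem in Domar's form \cite{Do}: subharmonic functions on a square that are bounded above by $\phi(|\Im\zeta|)$, with $\phi$ decreasing and $\log^+\phi$ integrable, are uniformly bounded above on compact subsets. By Harnack's inequality, a subsequence of $h_\mu$ then converges to a harmonic function on the square. The limit equals $U$ off the real axis, and hence everywhere by continuity. But $\Delta U$ is a nonzero measure on the square, a contradiction.
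\end{proof}

\subsection{The lower bound in Theorem~\ref{T:main}(c)}
Let $p<\frac43$. We have $(I+\cM(-\mu))^{-1}=I-(A_K+\mu)^{-1}BK$. By \eqref{res}, its norm is at most $Q=2+C\lambda/\mu$. Lemmas~\ref{L:det} and~\ref{L:key} give $\log Q\ge c^{-1}\mu^2\lambda^{-3/2}$. Hence $\log C\ge c^{-1}\mu^{2-3p/2}$ for large $\mu$.\qed

\subsection{Proof of Theorem~\ref{T:main}(d)}
Let $1<p<\frac54$. Choose $\tau\in(\frac12,1)$ so close to $\frac12$ that
\begin{equation}\label{tau}
p\,(\tfrac32+\tau)<2+\tau.
\end{equation}
The function $\vartheta$ is bounded in the sector $|\arg(-z)|<\pi/(2\tau)$. By Lemma~\ref{L:det}, for a suitable $c_1$, the function $v=c_1\lambda^{3/2}-\log|D|$ is nonnegative and superharmonic there. It is harmonic for $\Re z<0$.

The map $w=(-z/\mu)^\tau$ sends the sector onto $\Re w>0$. In this variable $v$ is harmonic for $|\arg w|<\pi/4$, and $v\ge\eta\mu^2$ at $w=1$ by Lemma~\ref{L:key}. Harnack's inequality gives $v\ge c^{-1}\mu^2$ on $|w-1|\le\frac12$. Outside this disk, the minimum principle yields
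\[
v\ge c^{-1}\mu^2\log\Bigl|\frac{w+1}{w-1}\Bigr|.
\]
At $z=-2\lambda$ we obtain $v\ge c^{-1}\mu^2(\mu/\lambda)^\tau$. On the other hand $\|\cM(-2\lambda)\|\le\frac12$, so Lemma~\ref{L:det} with $Q=2$ gives $v\le c\lambda^{3/2}$ at that point. Thus $\mu^{2+\tau}\le c\lambda^{3/2+\tau}$, with $c$ independent of $K$ and $C$. For large $\mu$ this contradicts \eqref{tau}.\qed

\section{Attainability of the bounds}\label{S:upper}
By Lemma~\ref{L:lin}, it suffices to bound $\e^{2\mu t}\|\e^{-tA_K}\|$.

\subsection{A compensator inside the fluid}
We first detach $n$ interior modes from the rest of the flow.

\begin{lemma}\label{L:comp}
For each $n\ge1$ there are a subspace $G\subset BH\cap\mathrm D(A)$ of dimension $n$, orthogonal to every $W_\psi$, and a finite-rank feedback $K_0$ with $\|K_0\|\le cn^{2/3}$, such that
\[
A+BK_0=0\oplus A_G\qquad\text{on }\bH=G\oplus G^\perp.
\]
Here $A_G$ is the self-adjoint operator of the form $a$ restricted to $\bV\cap G^\perp$. It has at most $N(x)$ eigenvalues below $x$.
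\end{lemma}

\begin{proof}
Fix a nonzero smooth divergence-free field with compact support. Place $n$ copies $w_i$ of it in $\Omega$, scaled to size $c^{-1}n^{-1/3}$, with disjoint supports. Let $G$ be spanned by the states $B\Delta w_i$. We have $(\Delta w_i,\cE\psi)=-\nu^{-1}a(w_i,\cE\psi)=0$, so $G\perp W_\psi$.

Moreover $AB\Delta w_i=-\nu B\Delta^2w_i$. Hence $AP_G$ has range in $BH$ and norm at most $cn^{2/3}$. The same is true of $BK_0=P_GAP_G-AP_G-(AP_G)^*$, and $A+BK_0=(I-P_G)A(I-P_G)$. The last claim follows from the minimax principle.
\end{proof}

\subsection{The upper bound in Theorem~\ref{T:main}(b)}
Put $\kappa=16\mu$ and use Lemma~\ref{L:comp} with $n=N(\kappa)$. Let $P$ be the spectral projection of $A_G$ below $\kappa$, with range $E$, and let $J\colon E\to G$ be an isometry. For $g\ge1$ write
\[
Y=X+gJ\xi+\Xi,\qquad X\in G^\perp,\quad\xi\in E,\quad\Xi\in G\ominus JE.
\]
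Consider the closed loop
\[
\dot X=-A_GX-\kappa(I-P_G)L_\kappa\xi,\qquad\dot\xi=36\kappa(PX-\xi),\qquad\dot\Xi=-\kappa\Xi.
\]
Every term added to $0\oplus A_G$ has range in $BH$. So this system is $\dot Y=-A_KY$ for a finite-rank $K$ with
\[
\|K\|\le c\bigl(\mu^{4/3}+\mu^{3/2}/g+\mu g\bigr).
\]
Take $g=c_1\mu^{3/2-p}$ with $c_1$ large. As $\frac43<p\le\frac32$, we get $\|K\|\le\mu^p$ for large $\mu$.

Put $\zeta=\xi-PX$. By \eqref{coerc} and \eqref{lift},
\[
\tfrac12\tfrac{\dd}{\dd t}|X|^2\le-\tfrac14a(X)-\tfrac\kappa4|X|^2+\kappa|\zeta||X|+\kappa^{1/2}|\zeta|\,a(X)^{1/2}\le-\tfrac\kappa4|X|^2+\kappa|\zeta||X|+\kappa|\zeta|^2.
\]
Also $\|PL_\kappa\|\le2$ by \eqref{lift}, so $|P\dot X|\le3\kappa|X|+2\kappa|\zeta|$. Since $\dot\zeta=-36\kappa\zeta-P\dot X$, we obtain
\[
\tfrac12\tfrac{\dd}{\dd t}(|X|^2+|\zeta|^2)\le-\tfrac\kappa4|X|^2+4\kappa|X||\zeta|-33\kappa|\zeta|^2\le-\tfrac\kappa8(|X|^2+|\zeta|^2).
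\]
Thus the norm $(|X|^2+|\zeta|^2+|\Xi|^2)^{1/2}$ decays at rate $2\mu$. This norm lies between $(cg)^{-1}|Y|$ and $c|Y|$. Hence $\|\e^{-tA_K}\|\le cg\,\e^{-2\mu t}$.\qed

\subsection{The upper bound in Theorem~\ref{T:main}(c)}
There are now too few compensator modes, so each amplifier must serve many wall modes. Fix $q$ with $\frac54<q<p\le\frac43$. Put $\eps=(p-q)/2$ and fix an integer $r\ge1+q/\eps$. Set
\[
\Lambda=\mu^q,\qquad n_0=\lceil\Lambda^{3/2}\rceil,\qquad k=\lceil N(3\mu)/n_0\rceil,\qquad M=\lceil2k\log\mu\rceil,\qquad\sigma=\mu\log\mu.
\]
Then $k$ is of order $\mu^{2-3q/2}$. Because $q>\frac54$,
\begin{equation}\label{budget}
\sigma M^2=O(\mu^{5-3q}\log^3\mu)=o(\Lambda).
\end{equation}

\subsubsection{Reduction to finite dimensions}
Use Lemma~\ref{L:comp} with $n=rn_0$, so that $\|K_0\|\le c\Lambda$. Let $P$ be the spectral projection of $A_G$ below $\Lambda$, with range $E$. By \eqref{lift}, $\|PL_{4\Lambda}-P\|\le\frac12$. So the operator
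\[
R=(I-P_G)L_{4\Lambda}(PL_{4\Lambda}|_E)^{-1}\colon E\to BH\cap G^\perp
\]
satisfies $PR=I$ and $\|R\|\le c\Lambda^{1/2}$. Given $F\in\cL(G\oplus E)$, define a finite-rank feedback by
\[
BK=BK_0+(P_G+RP)F(P_G+P).
\]
The component $Y_1$ of $\e^{-tA_K}Y(0)$ in $G\oplus E$ then solves the closed system
\begin{equation}\label{finite}
\dot Y_1=-\bigl((0\oplus A_G|_E)+F\bigr)Y_1,\qquad\text{and}\qquad\|K\|\le c\Lambda+\|P_GF\|+c\Lambda^{1/2}\|PF\|.
\end{equation}
We shall split this system into $n_0$ orthogonal blocks and a part on which $F=0$.

\subsubsection{The nodes}
Distribute the eigenvalues of $A_G$ below $3\mu$, counted with multiplicity, among the blocks, with at most $k$ in each. Within a block, order them and add $j$ to the $j$th one. The resulting \emph{slow nodes} lie in $(0,\sigma/2)$ and are at least $1$ apart.

To block $i\in\{1,\dots,n_0\}$ we also assign the point $z_i=\frac\sigma2(1+i/n_0)$ and the \emph{Chebyshev nodes}
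\[
z_i+\frac{\sigma}{\sin^2(\theta_j/2)},\qquad\theta_j=\frac{(2j-1)\pi}{2M},\qquad1\le j\le M.
\]
Since $\sin(\theta_j/2)\ge(2j-1)/(2M)$, they lie in $[\sigma,\Lambda/2]$ by \eqref{budget}. We claim that all these nodes can be matched with distinct members of an orthonormal eigenbasis of $E$, each node lying within $c\Lambda^{1/2}$ of its eigenvalue.

Let $x\in[\sigma,\Lambda]$, and note that $\Lambda^{1/2}=o(\sigma)$. By Lemma~\ref{L:wall}(ii), the spectral subspace of $S$ for $[x-\Lambda^{1/2},x+\Lambda^{1/2}]$ has dimension at least $\sw_3\sigma\Lambda^{1/2}$. For $\psi$ in this subspace we have $W_\psi\in G^\perp$, and \eqref{quasi} with Lemma~\ref{L:wall}(i) gives
\[
|(A_G-x)W_\psi|\le|(A-x)W_\psi|\le c_2\Lambda^{1/2}|W_\psi|.
\]
Hence every subinterval of $[\sigma,\Lambda)$ of length $\delta=3c_2\Lambda^{1/2}$ contains at least $\sw_3\sigma\Lambda^{1/2}$ eigenvalues of $A_G$.

For fixed $j$, the Chebyshev nodes of the different blocks are spaced by $\sigma/(2n_0)$. So such an interval contains at most
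\[
M(1+2n_0\delta/\sigma)=O(\mu\Lambda^{1/2})=o(\sigma\Lambda^{1/2})
\]
nodes. Matching within consecutive intervals proves the claim.

\subsubsection{Pole placement in one block}
Let $x_1,\dots,x_m$ be all the nodes of block $i$, so that $m\le k+M$. Define real numbers $\varkappa_j$ by the partial fraction expansion
\begin{equation}\label{pf}
1+\sum_{j=1}^m\frac{\varkappa_j}{x_j-z}=\prod_{j=1}^m\frac{z_i-z}{x_j-z}=\frac1{T_M\bigl(1-\frac{2\sigma}{z-z_i}\bigr)}\prod_{x_j\text{ slow}}\frac{z_i-z}{x_j-z}.
\end{equation}
Here $T_M$ is the Chebyshev polynomial. The second equality follows by comparing zeros, poles, and the values at infinity.

At a slow node the argument of $T_M$ is at least $3$, so $|\varkappa_j|\le\sigma^k3^{-M}\le1$. At a Chebyshev node each slow factor has modulus at most one. Since $|T_M'(\cos\theta_j)|=M/\sin\theta_j$, the residue at the $j$th Chebyshev node has modulus at most
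\[
\frac{\sigma\sin\theta_j}{2M\sin^4(\theta_j/2)}\le\frac{\sigma}{M\sin^3(\theta_j/2)}\le\frac{8\sigma M^2}{(2j-1)^3}.
\]
By \eqref{budget}, for large $\mu$,
\begin{equation}\label{residues}
\sum_{j=1}^m|\varkappa_j|\le k+9\sigma M^2\le\Lambda.
\end{equation}

\subsubsection{The amplifier}
Let $X_j$ be the coordinate along the eigenvector attached to $x_j$. Give each block its own $r$ vectors from an orthonormal basis of $G$. Write their coordinates as $g_l\xi_l$, $1\le l\le r$, where $g_l=\Lambda^{-1}\mu^{\eps(l-1)}$. Our choice of $r$ ensures $g_r\ge1$. Choose $F$ so that the block evolves by
\begin{gather*}
\dot X_j=-x_jX_j+\xi_r,\qquad\dot\xi_l=\Lambda(\xi_{l-1}-\xi_l)\quad(1\le l\le r),\\
\xi_0\coloneqq-\sum_j\varkappa_j\Bigl(1-\frac{x_j}\Lambda\Bigr)^rX_j-\sum_{l=1}^rd_l\xi_l,\qquad d_l=\frac1\Lambda\sum_j\varkappa_j\Bigl(1-\frac{x_j}\Lambda\Bigr)^{l-1}.
\end{gather*}
On the unused eigenvectors in $E$, whose eigenvalues are at least $3\mu$, set $F=0$.

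We check the gain. In each block, $PF$ consists of diagonal shifts of size $O(\Lambda^{1/2})$ and one column of norm $m^{1/2}/g_r\le\Lambda^{1/2}$. By \eqref{residues} we have $|d_l|\le1$, and the row of $P_GF$ for $g_1\xi_1$ has norm $O(\Lambda)$. The other $r-1$ rows have norm $O(\Lambda\mu^\eps)$. The blocks are orthogonal, so \eqref{finite} gives $\|K\|\le c\Lambda\mu^\eps\le\mu^p$.

Next we find the eigenvalues of the block of $(0\oplus A_G|_E)+F$. Without the term $\xi_0$, its characteristic polynomial is $(\Lambda-z)^r\prod_j(x_j-z)$. That term is a rank-one perturbation. With $\varrho_j=(\Lambda-x_j)/(\Lambda-z)$, it multiplies the polynomial by
\[
1+\sum_j\varkappa_j\Bigl(\frac{\varrho_j^r}{x_j-z}+\frac1{\Lambda-z}\sum_{l=1}^r\varrho_j^{l-1}\Bigr)=1+\sum_j\frac{\varkappa_j}{x_j-z}.
\]
By \eqref{pf}, the only eigenvalues are $z_i$ and $\Lambda$. Both exceed $3\mu$.

\subsubsection{The overshoot}
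Each block has size at most $m_0=k+M+r$ and norm at most $\mu^2$. In its Schur form, the strictly triangular part has norm at most $2\mu^2$. The Duhamel expansion in that part stops after $m_0$ terms. So the evolution of the block has norm at most
\[
\e^{-3\mu t}\sum_{l<m_0}\frac{(2\mu^2t)^l}{l!}\le(2\mu)^{m_0}\e^{-2\mu t}.
\]
The remaining component, in $G^\perp\ominus E$, decays freely at rate at least $\Lambda$ and is driven by a force of norm at most $\mu^2|Y_1|$. Duhamel's formula gives $\|\e^{-tA_K}\|\le(2\mu)^{m_0+2}\e^{-2\mu t}$. By Lemma~\ref{L:lin},
\[
\log\sC(\mu,\mu^p)\le c\,\mu^{2-3q/2}\log^2\mu.
\]
Since $q<p$ can be taken arbitrarily close to $p$, the proof of Theorem~\ref{T:main} is complete.\qed

\subsection{Remarks}
The lower bounds in Theorem~\ref{T:main} apply in particular to wall-blind, localized, or globally stabilizing feedbacks. The constructions of this section use the wall velocity and actuators throughout $\Omega$, and their basin of attraction depends on $\mu$. We do not decide the endpoint $p=\frac54$. We also make no claim about nonlinear or time-dependent feedbacks, or about the more general wall operators, such as surface diffusion, allowed in \cite{PR}.

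\end{document}
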